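\documentclass{elsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\def\SX{{\mathcal X}}
\def\SF{{\mathcal F}}
\def\SP{{\mathcal P}}
\def\RR{{\mathbb R}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\vb{\mathbf{v}}
\def\Ab{\mathbf{A}}
\def\Bb{\mathbf{B}}
\def\Fb{\mathbf{F}}
\def\Gb{\mathbf{G}}
\def\Ib{\mathbf{I}}
\def\Mb{\mathbf{M}}
\def\Nb{\mathbf{N}}
\def\Xb{\mathbf{X}}
\def\Yb{\mathbf{Y}}
\def\TT{^\top}
\def\tr{\mathop{\rm trace}\nolimits}
\def\me{\epsilon}
\newtheorem{theo}{\bf Theorem}
\newtheorem{lemm}{\bf Lemma}
\newcommand{\carre}{\hfill\rule{2mm}{2mm}}

\begin{document}

\begin{frontmatter}

\title{A sharp limit on removing non-optimal support points in $D$-optimum design for analytic regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the variance function of a design has maximum $m+\me$, with $m$ the
number of parameters, points whose variance is below the threshold
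$h_m(\me)$ of \citet{HP07} cannot support a $D$-optimum design. We
determine how much can be gained by a threshold that is tailored to one
regression model and valid for all its candidate sets. For every model with
$m\geq 3$ linearly independent analytic regression functions and every
$\me>0$, any such threshold $h$ satisfies
$m-h\geq\sqrt{7/8}\,[m-h_m(\me)]$. The constant $\sqrt{7/8}$ is sharp: it is
approached by polynomial regression in one variable as $\me\to0$ and
$m\to\infty$. For $m=4$ these models allow no gain at all. For those with
$m=3$ and an intercept, which include the minimum covering ellipse problem,
the best threshold is
$1+[12+5\me-\sqrt{\me(48+25\me)}]^2/[36(2+\me)]>h_3(\me)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a compact set $\SX$ of candidate points that spans $\RR^m$,
$m\geq2$. A design $\xi$ is a probability measure on $\SX$ with finite
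support, and we only use designs for which
$\Mb(\xi)=\int\xb\xb\TT\xi(d\xb)$ is nonsingular. Write
$$
 d(\xi,\xb)=\xb\TT\Mb^{-1}(\xi)\xb\,,\qquad
 \me(\xi)=\max_{\xb\in\SX}d(\xi,\xb)-m\,.
$$
By the equivalence theorem of \citet{KW60}, a design $\xi^*$ maximizes
$\det\Mb(\xi)$, that is, is $D$-optimum, if and only if $\me(\xi^*)=0$. In
that case $d(\xi^*,\cdot)=m$ on its support. The following result, which
came after the tests of \citet{H03} and \citet{P03}, allows candidates to be
discarded before $\xi^*$ is known.

\begin{theo}\label{T:HP} {\rm \citep{HP07}}
If $\me(\xi)\leq\me$ and $\xb_*$ supports a $D$-optimum design on $\SX$, then
$$
 d(\xi,\xb_*)\geq h_m(\me)
 =m\left[1+\frac{\me}{2}-\frac{\sqrt{\me(4+\me-4/m)}}{2}\right].
$$
\end{theo}

For $\me>0$, the number $h_m(\me)$ is the only root not exceeding $m$ of
\begin{equation}\label{quad}
 (m-h)^2=\me\,m\,(h-1)\,.
\end{equation}
Later work has extended the method to other criteria \citep{P13,HR19} and to
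exact designs \citep{HR25}. For approximate $D$-optimum designs $h_m$ is
still the threshold in use, see, e.g., \citet{ACG25}.

\citet{HP07} also showed that no better bound depends on $m$ and $\me$ only.
The vectors in their example are chosen freely in $\RR^m$. In applications,
however, the candidates belong to the known set $\SF\subset\RR^m$ of
regressors of a model. Examples are $\SF=\{1\}\times\RR^{m-1}$ for minimum
covering ellipsoids \citep{T75} and
$\SP_m=\{(1,u,\ldots,u^{m-1})\TT:u\in\RR\}$ for polynomial regression. The
best threshold for the model $\SF$ is
$$
 h_\SF(\me)=\inf\, d(\xi,\xb_*)\ \geq h_m(\me)\,,
$$
where the infimum is over all candidate sets $\SX\subset\SF$, all designs
$\xi$ on $\SX$ with $\me(\xi)\leq\me$, and all support points $\xb_*$ of
$D$-optimum designs on $\SX$. Requiring $\me(\xi)=\me$ gives the same value,
since mixing $\xi$ with a point mass at $\xb_*$ does not increase
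$d(\xi,\xb_*)$ and takes $\me(\xi)$ continuously to infinity.

We call $\SF$ {\em regular} if it contains a $C^{m-1}$ curve $\xb(s)$ such
that $\xb(0),\xb'(0),\ldots,\xb^{(m-1)}(0)$ are linearly independent. Every
model whose regression functions are real analytic and linearly independent
on a connected open subset of $\RR^r$ is regular. Indeed, take a path through
$m$ points with independent regressors and approximate it by a polynomial
path. Along the latter the functions are analytic and independent, so their
Wronskian does not vanish identically \citep{B01}. This covers response
surface models, and also locally optimum design for analytic nonlinear and
generalized linear models.

In Section 2 we show that, for any regular model with $m\geq3$, the margin
$m-h_m(\me)$ can be reduced by at most the fraction
$1-\sqrt{7/8}\approx6.5\%$. In Section 3 we obtain a new test for polynomial
regression, which shows that this constant is sharp. In Section 4 we find
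$h_\SF$ exactly for covering ellipsoids: Theorem \ref{T:HP} is optimal in
dimension three and higher, but not in the plane, the case used as an
illustration by \citet{HP07}. We know of no earlier study of $h_\SF$.

\section{A limit common to all regular models}

Let $m\geq3$. We use candidate sets of $m+1$ points, described by a unit
vector $\ell\in\RR^m$. For $m=3$ take $\ell=(2/3,2/3,1/3)\TT$. For $m\geq4$
put $k=\lfloor m/2\rfloor-1$ and take
$$
 \ell_1=\ell_2=\frac12\,,\qquad
 \ell_3=\cdots=\ell_{2k+2}=\frac{1}{2\sqrt k}\,,\qquad
 \ell_m=0\ \mbox{ if $m$ is odd}.
$$

\begin{lemm}\label{L:nodes}
A regular $\SF$ contains a basis $\xb_1,\ldots,\xb_m$ and a point
$\xb_*=\sum_i a_i\xb_i$ with $\sum_i a_i^2>1$ and
$(|a_1|,\ldots,|a_m|)\TT$ arbitrarily close to $\ell$.
\end{lemm}

{\em Proof.} In the basis $\xb^{(j)}(0)/j!$, $j=0,\ldots,m-1$, the $j$th
coordinate of $\xb(s)$ is $s^j+o(s^{m-1})$. After this coordinate is divided
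by $\delta^j$, the vector $\xb(\delta u)$ tends to $(1,u,\ldots,u^{m-1})\TT$
as $\delta\to0$. The $a_i$ are invariant under linear changes of coordinates
and continuous in the points, so it is enough to treat $\SF=\SP_m$. There the
$a_i$ are the values, at a point $u_*$, of the Lagrange polynomials of $m$
nodes.

For $m=3$ take the nodes $1-\sqrt3$, $1+\sqrt3$ and $4$. The values at $0$
are $2/3,2/3,-1/3$, and the sum of squares of the Lagrange polynomials has
derivative $2/3$ at $0$. Any small $u_*>0$ will do.

For $m\geq4$ take $u_*=0$, the nodes $\pm\eta$, the nodes $j$ and
$j+b_j\eta^2$ for $j=1,\ldots,k$, and also the node $-1$ if $m$ is odd. The
coefficient of the node $u$ is $\prod_{v\neq u}v/(v-u)$, the product being
over the other nodes. As $\eta\to0$ it tends to $1/2$ for $u=\pm\eta$ and to
$0$ for $u=-1$. For the $j$th pair the limits are $\pm p_j/b_j$, where
$p_j\neq0$ does not depend on $b_1,\ldots,b_k$. Choose $b_j>0$ so that
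$|p_j|/b_j$ slightly exceeds $1/(2\sqrt k)$, and then take $\eta$ small.
\carre

Let $\SX=\{\xb_1,\ldots,\xb_m,\xb_*\}$. The best design that omits $\xb_*$ is
uniform on the basis, and its variance at $\xb_*$ is $m\sum_ia_i^2>m$. Hence,
as in the example of \citet{HP07}, $\xb_*$ supports a $D$-optimum design on
$\SX$. For fixed positive weights, the variances at the $m+1$ points are
continuous functions of the $|a_i|$. We may therefore compute in the limit
$a=\ell$, using $\xb_1,\ldots,\xb_m$ as coordinate vectors.

Take $W>0$ and $z_1,\ldots,z_m\geq0$ such that
\begin{equation}\label{z}
 z_i(1-z_i)=W\ell_i^2\quad(i=1,\ldots,m)\,,\qquad Z=\sum_iz_i<1\,.
\end{equation}
Put $\sigma=\sum_iz_i^2/Z^2\in[1/m,1]$, so that $W=Z(1-\sigma Z)$, and let
$$
 \theta=\frac{Z(1-Z)}{W}=\frac{1-Z}{1-\sigma Z}\leq1\,.
$$
Give mass $1-z_i$ to $\xb_i$ and mass $Z/\theta$ to $\xb_*$. Since
$\sum_i\ell_i^2/(1-z_i)=Z/W$, the Sherman--Morrison formula shows that the
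inverse of $\mbox{diag}(1-z_i)+(Z/\theta)\ell\ell\TT$ has unit diagonal and
that its quadratic form equals $\theta$ at $\ell$. The total mass is $m+e$,
and the normalized design has variance $m+e$ at every $\xb_i$ and variance
$h$ at $\xb_*$, where
\begin{equation}\label{eh}
 e=\frac{Z(1-\theta)}{\theta}=\frac{(1-\sigma)Z^2}{1-Z}\,,\qquad
 h=(m+e)\theta=m\theta+Z(1-\theta)\leq m\,.
\end{equation}
Consequently
\begin{equation}\label{upper}
 h_\SF(\me)\leq h\quad\mbox{for every }\me>e\,.
\end{equation}

Suppose first that $m\geq4$, and let $z_i\leq1/2$ be the smaller root in
(\ref{z}). The largest $z_i$ is $z_1=z_2$. It follows that $z_i\leq Z/2$,
that $\sigma\leq1/2$, and that $Z$ runs through $(0,1)$ as $W$ increases from
$0$. Thus $e$ varies continuously from $0$ to $\infty$. Given $\me>0$, take
the smallest $W$ for which $e=\me$. Approaching it from below in
(\ref{upper}) gives $h_m(\me)\leq h_\SF(\me)\leq h$.

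From $Z(1-\sigma\theta)=1-\theta$ and (\ref{eh}) we get
$(1-\theta)^2=\me\theta(1-\sigma\theta)$. In terms of $h=(m+\me)\theta$ this
reads
\begin{equation}\label{ident}
 (m-h)^2=\me\,m\,(h-1)(1-\Delta)\,,\qquad
 \Delta=\left(\sigma-\frac1m\right)\frac{\theta h}{h-1}\,.
\end{equation}
If $m=4$, then $\sigma=1/4$ and (\ref{ident}) is (\ref{quad}), so
$h=h_4(\me)$. For $m\geq5$ we show that $\Delta\leq1/8$, using three
estimates.

(a) We have $\sigma\leq1/4$. This is an equality when $k=1$. When $k\geq2$,
(\ref{z}) gives $Z-2z_1\geq W/2=2z_1(1-z_1)\geq z_1$. Hence
$\zeta=z_1/Z\leq1/3$ and
$$
 \sigma=2\zeta^2+\frac{(1-2\zeta)^2}{2k}\leq\frac14-\zeta(1-3\zeta)\leq\frac14\,.
$$

(b) We have $\sigma\theta\leq\sigma_0$, where
$\sigma_0=\sum_i\ell_i^4=(1+1/k)/8$. Indeed,
$(1-z_i)^2\geq(1-Z/2)^2\geq1-Z$, so (\ref{z}) gives
$\sigma Z^2\leq\sigma_0W^2/(1-Z)$. Therefore
$\sigma\theta\leq\sigma_0W/Z\leq\sigma_0$.

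(c) We have $h-1\geq(m-2)\theta$, by (\ref{eh}) and $Z\geq1-\theta$.

Together with $2k\geq m-3$, these give
\begin{eqnarray*}
 \Delta&\leq&\left(\sigma-\frac1m\right)\left(\theta+\frac1{m-2}\right)
 \leq\sigma_0\left(1-\frac4m\right)+\frac{m-4}{4m(m-2)}\\
 &\leq&\frac{m-4}{8m}\left(1+\frac2{m-3}+\frac2{m-2}\right)
 \leq\frac{m-4}{8m}\left(1+\frac4{m-4}\right)=\frac18\,.
\end{eqnarray*}
Since $h\geq h_m(\me)$, (\ref{quad}) and (\ref{ident}) now yield
$(m-h)^2\geq(7/8)[m-h_m(\me)]^2$. We also note that, for any $m\geq4$, letting
$\me\to0$ gives $Z\to0$, $\theta\to1$ and $\sigma\to\sigma_0$, so that
\begin{equation}\label{liminf}
 \liminf_{\me\to0}\frac{m-h_\SF(\me)}{m\sqrt\me}\geq\sqrt{1-\sigma_0}\,.
\end{equation}

Suppose now that $m=3$. For $1/5<\tau<1$, a solution of (\ref{z}) is
$$
 z_1=z_2=\frac{(1-\tau)(5+3\tau)}{8(1+\tau)}\,,\qquad
 z_3=\frac{(1-\tau)(1+3\tau)}{16(1+\tau)}\,.
$$
It has
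$$
 Z=\frac{3(1-\tau)(7+5\tau)}{16(1+\tau)}\,,\qquad
 \theta=\frac{(7+5\tau)(5\tau-1)}{3(1+3\tau)(3+\tau)}\,,
$$
and (\ref{eh}) gives $e=e(\tau)$ and $h=1+q(\tau)$, where
\begin{equation}\label{tau}
 e(\tau)=\frac{3(1-\tau)^2}{5\tau-1}\,,\qquad
 q(\tau)=\frac{(1+\tau)(5\tau-1)}{1+3\tau}=\frac{(1+\tau)^2}{2+e(\tau)}\,.
\end{equation}
On $(1/5,1]$ the function $e$ decreases from $\infty$ to $0$, and $q$
increases from $0$ to $2$. Solving $e(\tau)=\me$ and using (\ref{upper}) and
continuity, we get
\begin{equation}\label{g}
 h_\SF(\me)\leq g(\me)=1+q(\tau)
 =1+\frac{\left[12+5\me-\sqrt{\me(48+25\me)}\right]^2}{36(2+\me)}\,.
\end{equation}
Moreover,
$$
 \frac{[3-g(\me)]^2}{3\me\,[g(\me)-1]}
 =\frac{(3+5\tau)^2}{9(1+\tau)(1+3\tau)}
 =\frac89+\frac{(1-\tau)^2}{9(1+\tau)(1+3\tau)}\in\left(\frac89,1\right).
$$
Comparison with (\ref{quad}) shows that $g(\me)>h_3(\me)$ and
$[3-g(\me)]^2\geq(8/9)[3-h_3(\me)]^2$. We have proved the following.

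\begin{theo}\label{T:limit}
For every regular $\SF\subset\RR^m$ with $m\geq3$ and every $\me>0$,
\begin{equation}\label{main}
 m-h_\SF(\me)\ \geq\ \sqrt{7/8}\;[m-h_m(\me)]\,.
\end{equation}
In addition, $h_\SF(\me)=h_4(\me)$ if $m=4$, and $h_\SF(\me)\leq g(\me)$ if
$m=3$. All this remains true if only candidate sets of $m+1$ points are
allowed.
\end{theo}

\section{A necessary condition for support points in polynomial regression}

The construction above would reach $h_m(\me)$ if all the $\ell_i$ could be
made equal. For polynomials of high degree this is prevented by a lemma of
\citet{ET40}: between two consecutive nodes, the two corresponding Lagrange
polynomials sum to at least $1$. An optimum design may have more than $m$
support points, so we need a version for reproducing kernels. The proof uses
the classical argument for locating zeros of orthogonal polynomials
\citep[Chap.~3]{S75}.

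\begin{lemm}\label{L:ET}
Let $m\geq3$, let $\nu$ be a positive measure on $\RR$ with finite support of
at least $m$ points, and let $K$ be the reproducing kernel of the polynomials
of degree less than $m$ in $L^2(\nu)$. For every $u_*\in\RR$ there are atoms
$a\leq b$ of $\nu$ such that $K(a,b)\geq0$ and
$P=K(\cdot,a)+K(\cdot,b)$ satisfies $P(u_*)\geq\min\{P(a),P(b)\}$.
\end{lemm}

{\em Proof.} If $u_*$ is an atom, take $a=b=u_*$.

Suppose that $u_*$ lies outside the convex hull of the atoms, say to the
left, and let $a=b$ be the smallest atom. If $P$ had a zero outside
$(a,\infty)$, we could write $P=QR$ with $Q$ positive on $(a,\infty)$ and
$\deg R\leq m-2$. The reproducing property gives $\int(u-a)QR^2d\nu=0$. Then
$R$ vanishes at $m-1$ atoms, which is impossible. So all zeros of $P$ lie in
$(a,\infty)$, and $P(u_*)\geq P(a)>0$.

In the remaining case let $a<u_*<b$ be consecutive atoms. If $K(a,b)<0$, then
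$K(u,a)=(u-c)R(u)$ for some $c\in(a,b)$, and $\int(u-a)(u-c)R^2d\nu=0$. The
integrand is nonnegative at every atom and positive at $b$, a contradiction.
Hence $K(a,b)\geq0$, and $P(a),P(b)>0$.

If $P$ has a zero in $[a,b]$, it therefore has two, counted with
multiplicity. In that case, and also if $P$ has a non-real zero, $P=QR$ with
$Q$ quadratic and positive outside $[a,b]$ and $\deg R\leq m-3$. Now
$\int(u-a)(u-b)QR^2d\nu=0$, so $R$ vanishes at $m-2$ atoms, which is again
impossible. Thus $P$ has only real zeros, none of them in $[a,b]$. It follows
that $\log P$ is concave on $[a,b]$. \carre

\begin{theo}\label{T:poly}
For polynomial regression with $m\geq4$ parameters and every $\me>0$,
\begin{equation}\label{polytest}
 h_{\SP_m}(\me)\geq m\left[1-\sqrt{c_m\me}-3\me\right],\qquad
 c_m=\frac78-\frac{1}{4(m-2)}\,.
\end{equation}
If $m$ is even, then
\begin{equation}\label{ratio}
 \lim_{\me\to0}\frac{m-h_{\SP_m}(\me)}{m-h_m(\me)}=\sqrt{\frac{c_m}{1-1/m}}\,.
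\end{equation}
In particular, the constant $\sqrt{7/8}$ in (\ref{main}) cannot be increased.
\end{theo}

{\em Proof.} By (\ref{quad}), $h_m(\me)\geq m(1-\sqrt\me)$. To prove
(\ref{polytest}) we may thus assume that $3\sqrt\me<1-\sqrt{c_m}$. Since
$c_m\geq3/4$, this gives
$$
 \sqrt\me<0.045\,,\qquad \alpha:=2\sqrt{\me/c_m}<0.11\,.
$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner
product and norm, and put
$$
 \gamma_m=\frac{1/2-2/m}{\sqrt{2-4/m}}\,,\qquad\mbox{so that}\qquad
 \gamma_m^2=1-\frac1m-c_m<\frac18\,.
$$

Let $\xi^*$ be $D$-optimum, with support $S\subset\RR$, and let $u_*\in S$.
Choose coordinates in which $\Mb(\xi^*)=\Ib$, and denote the regressor at $u$
by $\sqrt m\,\yb_u$. The $\yb_u$, $u\in S$, are then unit vectors. Write
$\yb_*=\yb_{u_*}$.

{\em Step 1: an auxiliary measure.} Among the positive measures on $S$ with
total mass $m-\alpha$, let $\nu$ minimize $\|\Fb\|$, where
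$$
 \Nb=\int\yb_u\yb_u\TT\nu(du)\,,\qquad
 \Fb=\Nb+\alpha\yb_*\yb_*\TT-\Ib\,.
$$
By optimality, every atom of $\nu$ minimizes $\yb_u\TT\Fb\yb_u$ over $S$. The
$\xi^*$-average of this function is $\tr(\Fb)/m=0$. Hence
\begin{equation}\label{atoms}
 \yb_u\TT\Fb\yb_u\leq0\quad\mbox{at every atom $u$ of $\nu$}.
\end{equation}
Put $\Xb=\yb_*\yb_*\TT-\Ib/m$, $\Gb=(1-\alpha/m)\Ib-\Nb$ and
$\gamma=\|\Gb\|/\alpha$. Then $\Fb+\Gb=\alpha\Xb$, and
$\langle\Fb,\Gb\rangle\geq0$ by (\ref{atoms}). Therefore
$\|\Fb\|^2\leq\alpha^2(1-1/m-\gamma^2)$. We claim that
\begin{equation}\label{F}
 \|\Fb\|^2\leq\alpha^2(c_m+13\alpha/8)\,.
\end{equation}

{\em Step 2: proof of (\ref{F}).} We may assume that $\gamma<\gamma_m$. Then
$\Nb$ is nonsingular, and $\Bb=(1-\alpha/m)\Nb^{-1}$ differs from $\Ib$, in
operator norm, by at most
$$
 \eta=\frac{\gamma\alpha}{1-\alpha/m-\gamma\alpha}\leq\frac{13}{12}\gamma\alpha\,.
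$$
The kernel of $\nu$ is a positive multiple of $\yb_u\TT\Bb\yb_{u'}$. Take
$a,b$ from Lemma \ref{L:ET}, and put $\rho=\yb_a\TT\yb_b$ and
$\vb=\yb_a+\yb_b$. The lemma says that $\yb_a\TT\Bb\yb_b\geq0$, and that
$(\yb_*-\yb)\TT\Bb\vb\geq0$ for $\yb=\yb_a$ or for $\yb=\yb_b$. Hence
$\rho\geq-\eta$ and
$$
 \yb_*\TT\vb\geq1+\rho-4\eta\geq1+|\rho|-6\eta\,.
$$
Let $\Yb=\yb_a\yb_a\TT+\yb_b\yb_b\TT-2\Ib/m$. Using $t^2\geq t-1/4$, we obtain
$$
 \langle\Xb,\Yb\rangle=(\yb_*\TT\yb_a)^2+(\yb_*\TT\yb_b)^2-\frac2m
 \geq\frac12-\frac2m+|\rho|-\frac{13}{2}\gamma\alpha\,.
$$
On the other hand, $\langle\Fb,\Yb\rangle\leq0$ by (\ref{atoms}), so
$$
 \langle\Xb,\Yb\rangle\leq\frac{\langle\Gb,\Yb\rangle}{\alpha}
 \leq\gamma\sqrt{2-4/m+2\rho^2}\leq\gamma\sqrt{2-4/m}+|\rho|\,.
$$
As $2-4/m\geq1$, the two bounds give $\gamma\geq\gamma_m/(1+13\alpha/2)$.
Thus $\gamma^2\geq\gamma_m^2(1-13\alpha)\geq\gamma_m^2-13\alpha/8$, which
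proves (\ref{F}).

{\em Step 3: the variance at $u_*$.} Let $\me(\xi)\leq\me$, put
$\Ab=\Mb^{-1}(\xi)$, and let $m\lambda=m\,\yb_*\TT\Ab\yb_*$ be the variance
at $u_*$. As in \citet{HP07}, integrating $d(\xi^*,\cdot)$ with respect to
$\xi$, and $d(\xi,\cdot)$ with respect to $\xi^*$, gives
$\tr(\Ab^{-1})\leq m$ and $\tr(\Ab)\leq m+\me$. So
$\tr(\Ab+\Ab^{-1}-2\Ib)\leq\me$, and the eigenvalues of $\Ab$ are at most
$L=1+\sqrt\me+\me<1.05$. It follows that
$$
 \tr(\Ab)-m\geq\tr(\Ab+\Ab^{-1}-2\Ib)\geq\|\Ab-\Ib\|^2/L\,.
$$
We now integrate $\yb_u\TT\Ab\yb_u\leq1+\me/m$ with respect to $\nu$:
$$
 m-\alpha+\me\geq\langle\Ab,\Nb\rangle
 =\tr(\Ab)-\alpha\lambda+\langle\Ab-\Ib,\Fb\rangle
 \geq m-\alpha\lambda-L\|\Fb\|^2/4\,.
$$
By (\ref{F}) and the definition of $\alpha$,
$$
 1-\lambda\leq\frac{1+L}{2}\sqrt{c_m\me}+\frac{13L}{8c_m}\,\me
 \leq\sqrt{c_m\me}+0.53\,\me+2.28\,\me\,,
$$
which proves (\ref{polytest}).

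For even $m$ we have $1-\sigma_0=c_m$ in (\ref{liminf}). Also,
$m-h_m(\me)\sim m\sqrt{(1-1/m)\me}$ as $\me\to0$. This gives (\ref{ratio}),
whose right-hand side tends to $\sqrt{7/8}$ as $m\to\infty$. \carre

For every $m\geq5$ we have $c_m<1-1/m$, so (\ref{polytest}) is stronger than
Theorem \ref{T:HP} once $\me$ is small enough. For odd $m\geq5$,
(\ref{liminf}) and (\ref{polytest}) place the limit points of
$[m-h_{\SP_m}(\me)]^2/(m^2\me)$, as $\me\to0$, between $c_{m-1}$ and $c_m$.
We have not determined them exactly.

\section{The best bound for covering ellipses and ellipsoids}

Let $\SX\subset\{1\}\times\RR^2$, and identify the plane with $\mathbb C$.
After an affine transformation, a given optimum design $\xi^*$ has mean zero
and covariance matrix $\Ib_2/2$, so that $d(\xi^*,w)=1+2|w|^2$. The
candidates then lie in the closed unit disc, $\xi^*$ is supported on the unit
circle, and
\begin{equation}\label{mom}
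 \int w\,d\xi^*=\int w^2\,d\xi^*=0\,.
\end{equation}

Let $\me(\xi)\leq\me$, and rotate the plane so that
$\rho=\int w\,d\xi\in[0,1)$. Add $\mbox{diag}(0,c,c)$ to $\Mb(\xi)$, where
$2c=1-\int|w|^2d\xi\geq0$. The new matrix has a variance function
$\tilde d\leq d(\xi,\cdot)$. In the coordinates $(\bar w,1,w)$ it is a
positive definite Toeplitz matrix with first column
$(1,\rho,\int w^2d\xi)\TT$. On the circle these coordinates equal
$\bar w\,(1,w,w^2)$, so we regard it as the Gram matrix of $1,w,w^2$. The
Szeg\H{o} recursion \citep[Chap.~11]{S75}, or a direct check, gives the
orthogonal polynomials
$$
 1\,,\qquad w-\rho\,,\qquad w(w-\rho)-a(1-\rho w)\,,
$$
where $a=(\int w^2d\xi-\rho^2)/(1-\rho^2)$. With $y=|a|<1$, their squared
norms are $1$, $1-\rho^2$ and $n=(1-\rho^2)(1-y^2)$. Thus, for $|w|=1$,
\begin{eqnarray}
 \tilde d(w)&=&1+\frac{|w-\rho|^2}{1-\rho^2}
   +\frac{|w(w-\rho)-a(1-\rho w)|^2}{n}\label{d1}\\
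 &=&\frac{3-y^2+|b|^2-4\,\mbox{Re}(\bar bw)-2\,\mbox{Re}(\bar aw^2)}{n}\,,
 \qquad b=\rho(1-a)\,.\label{d2}
\end{eqnarray}
Put $s=(1-\rho)/(1+\rho)$ and $t=(1-y)/(1+y)$. On the circle we have
$|1-\rho w|=|w-\rho|\geq1-\rho$. So (\ref{d1}) shows that, at any support
point $w_*$ of $\xi^*$,
\begin{equation}\label{q}
 d(\xi,w_*)\geq1+q\,,\qquad q:=s(1+t)\in(0,2]\,.
\end{equation}

It remains to bound $q$ from below. Write $b=|b|\omega$ with $|\omega|=1$.
For $0\leq\kappa\leq1/2$, the measure
$[1-2\kappa\,\mbox{Re}(\bar\omega w)]\,d\xi^*$ is a probability measure.
Integrating (\ref{d2}) with respect to it, and using (\ref{mom}) and
$|\int w^3d\xi^*|\leq1$, we find
$$
 n(3+\me)\geq3-y^2+|b|^2+\kappa\,(4|b|-2y)\,.
$$
We replace $|b|$ by its lower bound $\rho(1-y)$, and express $\rho$ and $y$
through $q$ and $t$. The inequality becomes
\begin{equation}\label{phi}
 2+\me\geq(1-\kappa)\phi_0(t)+\kappa\phi_1(t)\,,
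\end{equation}
where
$$
 \phi_0(t)=\frac{(1+q)^2/t+3q^2+5+(7-2q)t+3t^2}{8q}\,,\qquad
 \phi_1(t)=\frac{(1+t)^2}{q}\,.
$$
For fixed $q$ both functions are convex on $(0,\infty)$. Let
$\tau\in(1/5,1]$ be the solution of $q(\tau)=q$ in (\ref{tau}). Substitution
gives $\phi_0(\tau)=\phi_1(\tau)=2+e(\tau)$ and
$$
 q\,\phi_0'(\tau)=-\frac{(5+3\tau)(1-\tau^2)}{(1+3\tau)^2}\,,\qquad
 q\,\phi_1'(\tau)=2(1+\tau)\,.$$
Since $(5+3\tau)(1-\tau)\leq5<2(1+3\tau)^2$, we have
$\phi_0'(\tau)\leq0<\phi_0'(\tau)+\phi_1'(\tau)$. Hence, for some
$\kappa\in[0,1/2]$, the right-hand side of (\ref{phi}) is minimal at
$t=\tau$, and so $\me\geq e(\tau)$. As $e(\cdot)$ is decreasing and
$q(\cdot)$ is increasing, this implies $1+q\geq g(\me)$. Combining
(\ref{q}) with Theorem \ref{T:limit}, we arrive at the following.

\begin{theo}\label{T:plane}
Let $\SX\subset\{1\}\times\RR^2$, $\me>0$ and $\me(\xi)\leq\me$. No point
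$\xb$ with
$$
 d(\xi,\xb)<g(\me)=1+\frac{\left[12+5\me-\sqrt{\me(48+25\me)}\right]^2}{36(2+\me)}
$$
supports a $D$-optimum design on $\SX$. Every regular
$\SF\subset\{1\}\times\RR^2$ has $h_\SF(\me)=g(\me)>h_3(\me)$.
\end{theo}

Covering ellipses, quadratic regression and first-order trigonometric
regression thus share the same best threshold. For covering ellipsoids in
higher dimensions the improvement disappears.

\begin{theo}\label{T:space}
If $m\geq4$ and $\SF=\{1\}\times\RR^{m-1}$, then $h_\SF(\me)=h_m(\me)$ for
all $\me>0$.
\end{theo}

{\em Proof.} Let $\eta$ be the distribution of
$\xb=(1,u_1,\ldots,u_{m-1})\TT$, where
$$
 u_1=\frac{-1\pm\sqrt m}{\sqrt{m-1}}\quad\mbox{with probabilities}\quad
 \frac{1\pm1/\sqrt m}{2}\,,
$$
and $u_2,\ldots,u_{m-1}$ equal $[(m-1-u_1^2)/(m-2)]^{1/2}$ times independent
uniform signs. This is well defined because $1+\sqrt m\leq m-1$ for $m\geq4$.
We have $\Mb(\eta)=\Ib$ and $\xb\TT\xb=m$, so $\eta$ is $D$-optimum on its
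support. The point $\xb_*=(1,\sqrt{m-1},0,\ldots,0)\TT$ satisfies
$\xb_*\TT\xb_*=m$, and $(\xb_*\TT\xb)^2=m$ on that support.

Let $\xi=(1-\alpha)\eta+\alpha\delta_{\xb_*}$ with $0<\alpha<1$. Its variance
at $\xb_*$ is $h=m/[1+\alpha(m-1)]$. At all its other support points the
variance is $m+e$, where $e=\alpha(m-h)/(1-\alpha)$. These values satisfy
$(m-h)^2=e\,m(h-1)$, so $h=h_m(e)$, and $e$ takes every positive value. If
$\xb_*$ is moved slightly outwards, it supports a $D$-optimum design on the
union of $\{\xb_*\}$ and the support of $\eta$. Hence
$h_\SF(\me)\leq h_m(e)$ for all $e<\me$, and the result follows by
continuity. \carre

\vspace{0.3cm}
{\bf Example:} Put the weights $9/35$, $8/35$, $8/35$ and $10/35$ on the
points of the unit circle with arguments $0$, $\pi/3$, $-\pi/3$ and $\pi$.
For the covering ellipse problem, the variance is $10/3$ at the last three
points, so $\me=1/3$. At the first point it is $55/27=g(1/3)$, whereas
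$h_3(1/3)=2$. An arbitrarily small outward displacement turns the first point
into an optimum support point. Table \ref{TB} compares $g$ with the earlier
thresholds. The gain is small, as Theorem \ref{T:limit} requires.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}\hline
$\me$ & 0.01 & 0.1 & 1 & 10\\ \hline
\citet{P03} & 2.715 & 2.190 & 1.146 & 0.252\\
$h_3(\me)$ & 2.770 & 2.361 & 1.628 & 1.118\\
$g(\me)$ & 2.782 & 2.390 & 1.662 & 1.127\\ \hline
\end{tabular}
\caption{Removal thresholds for three-parameter models with an intercept.}
\label{TB}
\end{table}

Two restrictions in Theorem \ref{T:limit} are necessary: that $m\geq3$, and
that the threshold be valid for all candidate sets of the model. Suppose that
an optimum design has exactly $m$ support points $\xb_i$. Choose coordinates
in which they lie along the axes and $\Mb(\xi^*)=\Ib$. Then
$d(\xi,\xb_i)\geq m/\Mb_{ii}(\xi)$ and $\tr\Mb(\xi)\leq m$, so
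$\sum_i1/d(\xi,\xb_i)\leq1$. When $\me(\xi)\leq\me$, this gives
$$
 d(\xi,\xb_i)\geq\frac{m+\me}{1+\me}\,.
$$
The margin is now of order $\me$ rather than $\sqrt\me$. This applies to
straight-line regression on any candidate set, and to polynomial regression
on a whole interval.

Even full knowledge of $\SX$ cannot give a higher threshold than this. For
any $\SX$ and any support point $\xb_*$ of $\xi^*$, the design
$\xi=(m\xi^*+\me\delta_{\xb_*})/(m+\me)$ has $\me(\xi)\leq\me$ and
$d(\xi,\xb_*)=(m+\me)/(1+\me)$. With $\lambda=h_m(\me)/m$, equation
(\ref{quad}) gives $(m+\me)/h_m(\me)=2+\me-\lambda$ and
$1+\me>1+(1-\lambda)^2/\lambda\geq3(1-\lambda)$. Thus on every design space,
a threshold that is valid for all designs with $\me(\xi)\leq\me$ is less than
$(4/3)\,h_m(\me)$.

\end{document}
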